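# The Exact Constant of Bounded Regret in Global Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a global multi-armed bandit, the mean rewards are known, invertible, Hölder continuous functions of one unknown parameter. Atan, Tekin and van der Schaar showed that the total regret in this model is finite. We determine how large it must be, including its leading constant, as the gap δ between the two best arms shrinks. If both arms are informative to first order where they exchange optimality, the regret is asymptotic to $c_+/\delta$ on one side of that point and $c_-/\delta$ on the other. We find the full frontier of achievable pairs $(c_+,c_-)$ in closed form. An anytime policy attains every point of it without knowing the reward distributions, whereas the greedy policy can miss it by an arbitrarily large factor. If one arm is only weakly informative, with Hölder exponent γ < 1, the optimal regret is asymptotic to $4v(1/\gamma-1)\delta^{-1}\log(1/\delta)$, where $v$ is the variance of the other arm. We also obtain the exact coefficient of the optimal Bayesian risk. In smooth models of the first kind, a prior-free policy stays within an additive constant of the Bayes-optimal policy at every horizon.

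## 1 Introduction

In the global multi-armed bandit (GMAB) of Atan, Tekin and van der Schaar [1], arm $k$ has mean $\mu_k(\theta)$. The functions $\mu_k$ are known and the scalar θ is not. The main result of [1], its Theorem 3, is that a greedy policy has bounded regret. Up to logarithms, the bound is of order $\Delta^{-(2-\gamma_1\gamma_2)/\gamma_1}$. Here Δ is the distance from θ to a parameter with a different optimal arm, and $\gamma_1,\gamma_2$ are Hölder exponents.

Once regret is bounded in time, it can be large only near a *crossing*, a parameter at which the optimal arm changes. We ask for its exact asymptotics there. The answer plays the role that the Lai–Robbins constant plays for independent arms.

For example, [1] illustrates the model with the arms $1-\sqrt\theta$, $0.8\theta$ and $\theta^2$. Its bounds for this instance are $\tilde O(\Delta^{-7/2})$ for the regret and $O(T^{3/4})$ for the Bayesian risk. For Bernoulli rewards and a uniform prior, we obtain $(c_\pm+o(1))/\delta$ and $\mathcal B\log T+O(1)$, with explicit constants and matching lower bounds.

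Our contributions are as follows.

- We classify crossings as *regular* or *flat*. Almost every vertical shift of any GMAB has only these two types.
- At regular crossings, we characterize the achievable pairs of regret constants and attain every optimal pair (Theorem 1).
- We compute the constants of the greedy policy for two linear arms, and improve on them by an unbounded factor (Theorem 2).
- At flat crossings, we find the exact cost of weak informativeness (Theorem 3).
- We determine the optimal Bayesian risk, up to an additive constant in smooth regular models (Theorem 4).

### 1.1 Related Work

We group earlier work by informativeness, as in [1]. For *non-informative* bandits, exact constants are classical. Lai and Robbins [2] found the coefficient of $\log T$ in the regret, and Lai [3] found that of $\log^2T$ in the Bayesian risk. For *group-informative* bandits, [4] gives logarithmic bounds. The general theory of structured bandits [5, 6] identifies the optimal coefficient of $\log T$, but in a GMAB that coefficient is zero.

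For *globally informative* bandits, the results known to us concern orders of growth. Mersereau, Rusmevichientong and Tsitsiklis [7] prove bounded regret and Bayesian risk $\Theta(\log T)$ for linear rewards. The journal version [8] of [1] combines bounded regret with an $\tilde O(\sqrt T)$ worst-case bound. The theorem of Lattimore and Munos [9] gives regret $O(\delta^{-1}\log(1/\delta))$ for a fixed GMAB. Building on [10], they also prove a lower bound of order $1/\delta$ for a symmetric example. Slivkins, Xu and Zuo [11] characterize when greedy policies have sublinear regret. We show when the extra logarithm is necessary, and find the constant in both cases.

Several ideas that we use come from elsewhere.

- Minimizing regret per unit of information appears in the continuous-time experimentation games of Bolton and Harris [12] and Keller and Rady [13].
- Hjort and Fenstad [14] obtain Gaussian limits for the total number of errors of an estimator under independent sampling.
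- Our test at flat crossings combines mixture and betting martingales [15, 16] with a boundary of the type used in [3].
- Our lower bounds use Le Cam's local Gaussian approximation and the change-of-measure inequality of [17].

## 2 Global Multi-Armed Bandits

### 2.1 Problem Formulation

There are $K$ arms, and $\theta\in[0,1]$. The successive rewards $X_{k,1},X_{k,2},\dots$ of arm $k$ are independent draws from an unknown law $\nu_k(\theta)$ on $[0,1]$. This law has mean $\mu_k(\theta)$ and variance $v_k(\theta)$, and different arms are independent given θ.

In round $t$ the learner selects arm $I_t$ and observes its reward $X_t$. Let $N_k(t)$ count the selections of $k$ through round $t$. We write

$$\operatorname{Reg}(\theta,T)=E_\theta\sum_{t\le T}\big(\max_k\mu_k(\theta)-\mu_{I_t}(\theta)\big),\qquad \operatorname{Reg}(\theta)=\operatorname{Reg}(\theta,\infty).$$

The smallest positive suboptimality gap is $\delta=\delta(\theta)$. The first assumption is that of [1].

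**Assumption 1.** There are $D_1,D_2>0$ and $\gamma_1,\gamma_2\in(0,1]$ such that, for all $k,\theta,\theta'$,

$$|\theta-\theta'|\le D_1|\mu_k(\theta)-\mu_k(\theta')|^{\gamma_1},\qquad |\mu_k(\theta)-\mu_k(\theta')|\le D_2|\theta-\theta'|^{\gamma_2}.$$

Each $\mu_k$ is therefore strictly monotone. Let $e_k=1$ if it increases and $e_k=-1$ otherwise. A *crossing* is a parameter with more than one optimal arm.

**Assumption 2.** (i) The crossings are $0<b_1<\dots<b_m<1$. At each crossing $b$ exactly two arms are optimal: an arm $\ell$ that is optimal just left of $b$, and an arm $r$ that is optimal just right of $b$. For every arm $k$, the following limit exists and is finite:

$$a_k=\lim_{\theta\to b}\frac{\mu_k(\theta)-\mu_k(b)}{\mu_r(\theta)-\mu_\ell(\theta)}.$$

(ii) The variances $v_\ell(\cdot)$ and $v_r(\cdot)$ are positive and continuous at $b$.

Part (i) is generic, even when the reward functions are not smooth.

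**Lemma 1.** Under Assumption 1, the functions $\mu_k+c_k$ satisfy Assumption 2(i) for Lebesgue-almost every $c\in\mathbb R^K$.

At a crossing $b$, write $v_k=v_k(b)$. The *information rates* of its two arms are $J_\ell=a_\ell^2/v_\ell$ and $J_r=a_r^2/v_r$. Since $a_r-a_\ell=1$, at most one of them vanishes. The crossing is *regular* if neither vanishes, and *flat* otherwise. We describe flat crossings in the orientation $a_\ell=0$, $a_r=1$. The other orientation is obtained by replacing θ with $1-\theta$.

With each crossing we associate the strictly increasing coordinate

$$h=(\mu_r(\theta)-\mu_r(b))/a_r.$$

Square brackets indicate this coordinate, as in $\mu_k[h]$ and $\operatorname{Reg}[h,T]$. The corresponding law is $P_h$.

We call a model *exponential* if, for every arm $k$ and crossing $b$, the law $\nu_k(b)$ is nondegenerate and, for θ near $b$, the law $\nu_k(\theta)$ is its exponential tilt with mean $\mu_k(\theta)$. Bernoulli rewards are an example. Our regret upper bounds hold in every model satisfying Assumptions 1 and 2. Our lower bounds hold in every exponential one, even for policies that know the families $\nu_k(\cdot)$.

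### 2.2 Voting Policy

The crossings divide $[0,1]$ into intervals whose optimal arms are $k_0,\dots,k_m$, from left to right. In each round, every crossing votes on whether θ lies to its left or to its right.

> **Input:** the functions $\mu_k$ and a threshold $z\in\mathbb R$ for each regular crossing.
>
> **Initialization:** all votes are "left".
>
> **For** $t=1,2,\dots$:
> 1. Let $j$ be the number of "right" votes, and select $I_t=k_j$.
> 2. Observe $X_t$.
> 3. Update each vote by rule (1) or (2).

**Regular crossing.** For $k\in\{\ell,r\}$, put

$$\hat v_{k,n}=\frac{1+\sum_{i\le n}(X_{k,i}-\mu_k(b))^2}{n+1}.$$

If $I_t=k\in\{\ell,r\}$, let $w_t=a_k/\hat v_{k,N_k(t-1)}$ and $j_t=a_kw_t$. Otherwise let $w_t=e_{I_t}$ and $j_t=1$. Define $Y_t=\sum_{i\le t}w_i(X_i-\mu_{I_i}(b))$ and $S_t=\sum_{i\le t}j_i$. The vote in round $t+1$ is "right" exactly when

$$Y_t>z\sqrt{S_t}.\tag{1}$$

**Flat crossing.** Let $\psi(x)=x\log^2(e+x)$. Let Π be the probability measure $d\lambda/(\lambda\log^2(e/\lambda))$ on $(0,1)$. For each value $u>0$ of the coordinate $h$, put

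$$W_n(u)=\int\prod_{i\le n}\big(1+\lambda(\mu_r[u]-X_{r,i})\big)\,\Pi(d\lambda),\qquad F_t(u)=\sum_{i\le t}e_{I_i}(\mu_{I_i}[u]-X_i).$$

The vote in round $t+1$ is "left" exactly when

$$\max\big\{W_{N_r(t)}(u),\ \exp(2F_t(u)_+^2/t)\big\}\ge\psi(tu^2)\quad\text{for all such }u.\tag{2}$$

The policy uses neither the horizon nor the reward distributions.

## 3 Regret Analysis for the Voting Policy

### 3.1 Preliminaries

Assumptions 1 and 2 hold from now on. The positive constants $c,C$ may change from line to line. They may depend on the model and the thresholds, but not on θ or on time. For a fixed crossing, define

$$\omega(y)=y+\sup_{0<|h|\le y}\Big(\max_k\Big|\frac{\mu_k[h]-\mu_k(b)}h-a_k\Big|+\max_{k\in\{\ell,r\}}|v_k[h]-v_k|\Big).$$

Then $\omega(y)\to0$ as $y\to0$. We abbreviate $\omega=\omega(|h|)$. Near the crossing, $\delta=|h|(1+O(\omega))$, and the arms other than $\ell,r$ have gaps bounded away from zero.

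The next two lemmas control the weights and the votes. They hold however the arms are selected.

**Lemma 2.** At a regular crossing, let $\Lambda=\sup_{k\in\{\ell,r\},\,n\ge0}1/\hat v_{k,n}$. Then $E_\theta\Lambda^8\le C$ for all θ. For small $h$,

$$\|1/\hat v_{k,n}-1/v_k\|_4\le C\big(\omega+(n+1)^{-1/2}\big).$$

**Lemma 3.** (a) At a regular crossing, let $A_t=\sum_{i\le t}|\mu_{I_i}(\theta)-\mu_{I_i}(b)|$. For $x>0$,

$$P_\theta(\text{the vote in round }t+1\text{ is wrong},\ A_t\ge xt)\le C(tx^2)^{-2}.$$

(b) At a flat crossing with $h>0$, the expected total number of wrong votes is at most $C/h^2$.

(c) At any crossing and for any $\varepsilon>0$, that expectation is bounded uniformly over $|\theta-b|\ge\varepsilon$.

At regular crossings we measure time by accumulated information. Give the arms other than $\ell,r$ arbitrary positive rates $J_k$, and set

$$\tau(s)=\min\Big\{t:\sum_{i\le t}J_{I_i}>s\Big\}.$$

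We include the policy's randomization in the initial σ-field. Then $I_t$ is predictable, $\tau(s)-1$ is a bounded stopping time, and $I_{\tau(s)}$ is known at that time. Moreover,

$$J_kN_k(\infty)=\int_0^\infty\mathbf 1\{I_{\tau(s)}=k\}\,ds.\tag{3}$$

Let Φ and ϕ be the standard normal distribution function and density. Our constants are expressed through

$$G(z)=\int_0^\infty\Phi(z-\sqrt y)\,dy=(1+z^2)\Phi(z)+z\phi(z),\qquad \Gamma(p,q)=\min_z\{pG(z)+qG(-z)\}.$$

The function $G$ is increasing and strictly convex, and $G(z)+G(-z)=1+z^2$. The last two lemmas limit what any policy can learn.

**Lemma 4.** Consider a regular crossing of an exponential model. Take $J_k=1+a_k^2/v_k$ for $k\notin\{\ell,r\}$, and fix $p,q>0$. There are $C,s_0$ such that every policy satisfies, for $s\ge s_0$,

$$\int_0^{s^{-1/4}}h\big[pP_h(I_{\tau(s)}\ne r)+qP_{-h}(I_{\tau(s)}=r)\big]\,dh\ge\frac{\Gamma(p,q)-C\omega(s^{-1/4})^{1/10}}{2s}.$$

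At a flat crossing, define $d(h,u)=|\mu_\ell[u]-\mu_\ell[-h]|$ for $h>0$ and $u\ge0$. It increases in $u$, and Assumption 1 gives

$$d(h,u)\ge ch^{1/(\gamma_1\gamma_2)}.\tag{4}$$

**Lemma 5.** Consider a flat crossing of an exponential model, and fix $\varepsilon\in(0,1)$. For small $h>0$, all $0<u\le\varepsilon h$ and all integers $1\le n\le d(h,u)^{-2}$, every policy satisfies

$$(1+\varepsilon)^3\,\frac{h\operatorname{Reg}[-h,n]}{2v_r}\ge\Big(1-\frac{3\operatorname{Reg}[-h,n]}{hn}\Big)\log_+\frac{un}{3\operatorname{Reg}[u,n]}-C.$$

### 3.2 Parameter-Dependent Regret at Regular Crossings

For any policy, define

$$c_+=\limsup_{\theta\downarrow b}\delta\operatorname{Reg}(\theta),\qquad c_-=\limsup_{\theta\uparrow b}\delta\operatorname{Reg}(\theta).$$

**Theorem 1.** (i) The voting policy has $\operatorname{Reg}(\theta)<\infty$ for every θ, with a uniform bound outside any neighborhood of the crossings. At a regular crossing with threshold $z$,

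$$\delta\operatorname{Reg}(\theta)=\begin{cases}G(z)/J_\ell+O(\omega^{1/10}),&\theta\downarrow b,\\[2pt] G(-z)/J_r+O(\omega^{1/10}),&\theta\uparrow b.\end{cases}$$

(ii) At a regular crossing of an exponential model, every policy with finite $c_+$ and $c_-$ satisfies, for some $z\in\mathbb R$,

$$c_+\ge G(z)/J_\ell\qquad\text{and}\qquad c_-\ge G(-z)/J_r.$$

The thresholds thus trace out the whole optimal frontier. The frontier depends neither on $K$ nor on the Hölder exponents. For the Bernoulli arms θ and $1-\theta$, we have $J_\ell=J_r=1$, and the optimal value of $\max(c_+,c_-)$ is exactly $1/2$.

The next theorem shows that a sharper analysis of the greedy policy could not give Theorem 1.

**Theorem 2.** Consider two affine reward functions with a crossing. The greedy policy of [1], using their affine inverses, has

$$(c_+,c_-)=\Big(\frac1{2J_r},\frac1{2J_\ell}\Big).$$

If $\rho=J_r/J_\ell\ge1$, the voting policy with $z=-\sqrt{2\log\rho}$ has a value of $c_+$ that is no larger. Its value of $c_-$ is at most $(2+4\log\rho)/\rho$ times the greedy value.

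### 3.3 Parameter-Dependent Regret at Flat Crossings

Left of a flat crossing, the optimal arm reveals little, so the learner must sample the other arm. The cost is governed by

$$L(h)=2\log\sup_{0<u\le h}\frac u{d(h,u)}.$$

As $h\downarrow0$, we have $L(h)\to\infty$ because $d(h,h)=o(h)$. By (4), $L(h)=O(\log(1/h))$. We say that the crossing has *exponent* $\gamma\in(0,1)$ if $|\mu_\ell[h]-\mu_\ell(b)|=|h|^{1/\gamma+o(1)}$ as $h\to0$.

**Theorem 3.** At a flat crossing, the following hold as $h\downarrow0$.

(i) The voting policy has $\operatorname{Reg}[h]=O(1/h)$. Uniformly in $T\le\infty$, it also has

$$h\operatorname{Reg}[-h,T]\le(2v_r+o(1))\min\{L(h),\log_+(Th^2)\}+C\log\log(1/h).$$

(ii) In an exponential model, every policy with $\operatorname{Reg}[h]=O(h^{-1}\log(1/h))$ has

$$h\operatorname{Reg}[-h]\ge(2v_r-o(1))L(h)-C\log\log(1/h).$$

(iii) In an exponential model, if the crossing has exponent γ, then

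$$\min_{\text{policies}}\ \limsup_{\theta\to b}\frac{\delta\operatorname{Reg}(\theta)}{\log(1/\delta)}=4v_r\Big(\frac1\gamma-1\Big),$$

and the voting policy attains the minimum.

## 4 Bayesian Risk Analysis of the Voting Policy

Let θ have prior density $f$, and define $\operatorname{Risk}(T)=\int f(\theta)\operatorname{Reg}(\theta,T)\,d\theta$. Let $\operatorname{Risk}^*(T)$ be its infimum over all policies, which may use $f$, $T$ and the families $\nu_k(\cdot)$.

**Assumption 3.** The model is exponential and measurable in θ. At each crossing $b$, the density $f$ is continuous, all $\mu_k$ are $C^1$ nearby, and $\kappa_b=\mu_r'(b)-\mu_\ell'(b)>0$.

**Theorem 4.** Let Assumption 3 hold.

(i) Suppose all crossings are regular, and choose each threshold to minimize $G(z)/J_\ell+G(-z)/J_r$. Then $\operatorname{Risk}^*(T)$ and the risk of the voting policy both equal $(\mathcal B+o(1))\log T$, where

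$$\mathcal B=\sum_b\frac{f(b)}{2\kappa_b}\,\Gamma\Big(\frac1{J_\ell},\frac1{J_r}\Big).$$

If, near the crossings, the $\mu_k$ are $C^2$ and $f$ is Lipschitz, then both equal $\mathcal B\log T+O(1)$.

(ii) Suppose every flat crossing $b$ has an exponent $\gamma_b$. Then, for any thresholds, both risks equal

$$\Big(\sum_{b\text{ flat}}\frac{f(b)\,v_r\,(1-\gamma_b)}{2\kappa_b}+o(1)\Big)\log^2T.$$

The thresholds in (i) depend only on $J_r/J_\ell$. For Bernoulli rewards this ratio is $(\mu_r'(b)/\mu_\ell'(b))^2$. In a smooth regular model, one policy is therefore within a constant of Bayes-optimal for every Lipschitz prior and every horizon. The constant depends on the model and the prior. The policy needs $O(m)$ arithmetic operations per round.

## 5 Conclusion

We found the optimal constants of bounded regret and of Bayesian risk in global bandits. They depend only on the two arms that meet at each crossing.

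The results are asymptotic for fixed reward functions, and two cases remain open. The first consists of the exceptional models excluded by Assumption 2. The second consists of flat crossings at which $L(h)$ does not dominate $\log\log(1/h)$. There, Theorem 3 does not determine the leading term.

## 6 Proofs

This section proves the theorems. The lemmas are proved in the Appendix.

We use the Heyde–Brown inequality [18]. For martingale differences $\xi_1,\dots,\xi_n$ with total conditional variance $V$,

$$\sup_x\Big|P\Big(\sum_i\xi_i\le x\Big)-\Phi(x)\Big|\le C\Big(\sum_iE\xi_i^4+E(V-1)^2\Big)^{1/5},\tag{5}$$

where $C$ is universal. It is often stated with $EV=1$. The form above follows by rescaling, since $|EV-1|\le\|V-1\|_2$.

For θ near a crossing $b$, let $N_o$ be the total number of rounds in which some *other* crossing votes wrongly. Lemma 3(c) gives $EN_o\le C$. In all remaining rounds, the voting policy selects $\ell$ or $r$ according to the vote at $b$.

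### 6.1 Proof of Theorem 1

**(i)** If every crossing different from θ votes correctly, the selected arm is optimal. The first claim therefore follows from Lemma 3(c).

Now fix a regular crossing and a small $h>0$. Write $Y_t=M_t+hQ_t$, where

$$M_t=\sum_{i\le t}w_i(X_i-\mu_{I_i}[h]),\qquad Q_t=\sum_{i\le t}w_i\frac{\mu_{I_i}[h]-\mu_{I_i}(b)}h.$$

Let $V_t$ be the total conditional variance of the martingale $M_t$. Fix $s\ge1$, and put $n=\tau(s)-1\le Cs$ and $\eta=\omega+s^{-1/2}$.

We compare each of $S_n,Q_n,V_n$ with $\sum_{i\le n}J_{I_i}=s+O(1)$.

- For $k\in\{\ell,r\}$, the increments associated with the $i$-th reward of arm $k$ differ from $J_k$ by at most $C(\omega+i^{-1/2})$ in $L^2$. This follows from Lemma 2 and the Cauchy–Schwarz inequality.
- The other arms contribute at most $C\min(N_o,Cs)$. This has $L^2$ norm at most $C\sqrt{s\,EN_o}$.

Summing over $i\le Cs$ gives

$$\|S_n-s\|_2+\|Q_n-s\|_2+\|V_n-s\|_2\le Cs\eta.$$

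The fourth moments of the increments of $M_n/\sqrt s$ sum to at most $C/s$. By (5), this variable is within $C\eta^{2/5}$ of $N(0,1)$ in Kolmogorov distance.

The vote in round $\tau(s)$ is "left" exactly when $M_n/\sqrt s\le z-h\sqrt s+\mathcal R$, where

$$\mathcal R=z\big(\sqrt{S_n/s}-1\big)-h(Q_n-s)/\sqrt s,\qquad E|\mathcal R|\le C(1+h\sqrt s)\eta.$$

Markov's inequality at the level $(E|\mathcal R|)^{1/2}$ yields

$$\big|P_h(\text{left in round }\tau(s))-\Phi(z-h\sqrt s)\big|\le C(1+h\sqrt s)\eta^{2/5}.\tag{6}$$

We next bound the late rounds. If $t\ge2N_o$, at least half of the first $t$ selections are $\ell$ or $r$, so $A_t\ge cht$. By Lemma 3(a), for $U\ge1$,

$$h^2\int_{U/h^2}^\infty P_h(I_{\tau(s)}=\ell)\,ds\le Ch^2\Big(1+\sum_{t\ge cU/h^2}(th^2)^{-2}\Big)\le C(h^2+U^{-1}).$$

For $s\le U/h^2$, replacing "$I_{\tau(s)}=\ell$" by "the vote is left" changes the integral in (3) by at most $CN_o$. Integrate (6) with $y=h^2s$, noting that $\eta\le\omega(1+y^{-1/2})$. We obtain

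$$h^2J_\ell\,EN_\ell(\infty)=G(z)+O\big(h^2+U^{-1}+U^{3/2}\omega^{2/5}\big).$$

Take $U=\omega^{-1/10}$ and use $\operatorname{Reg}[h]=\delta\,EN_\ell(\infty)+O(1)$. This proves the formula for $h>0$.

For $h<0$, the same argument counts "right" votes. Their probability is approximated by $\Phi(-z-|h|\sqrt s)$, which gives $G(-z)/J_r$.

**(ii)** Use the rates of Lemma 4, and let $J_{\min}$ be the smallest. A policy designed for horizon $T$ is extended arbitrarily beyond $T$. Define

$$\underline R[h,T]=\begin{cases}\dfrac h{J_\ell}\displaystyle\int_0^{J_{\min}T}P_h(I_{\tau(s)}\ne r)\,ds,&h>0,\\[8pt] \dfrac{|h|}{J_r}\displaystyle\int_0^{J_{\min}T}P_h(I_{\tau(s)}=r)\,ds,&h<0.\end{cases}$$

The first $T$ rounds cover the information times $s<J_{\min}T$. Per unit of information time, an arm costs its gap divided by its rate. Arms other than $\ell,r$ have gaps bounded below. Hence, for small $h$,

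$$\operatorname{Reg}[h,T]\ge(1-C\omega)\,\underline R[h,T],\qquad \underline R[h,T]\le C|h|T.\tag{7}$$

Let $g\ge0$ be a bounded weight on a small interval $[-h_0,h_0]$, with limits $g(0+)=p>0$ and $g(0-)=q>0$. Let $o_g(y)$ be its largest deviation from the corresponding limit on $0<|h|\le y$. Fubini's theorem and Lemma 4 give

$$\int g(h)\underline R[h,T]\,dh\ge\int_{s_0}^{J_{\min}T}\frac{\Gamma(p/J_\ell,q/J_r)-C\omega(s^{-1/4})^{1/10}-Co_g(s^{-1/4})}{2s}\,ds.\tag{8}$$

The right side is $\frac12\big(\Gamma(p/J_\ell,q/J_r)-o(1)\big)\log T$. Splitting at $|h|=T^{-1/2}$ and using (7), the left side is at most $\frac12(pc_++qc_-+o(1))\log T$. After renaming the weights,

$$pJ_\ell c_++qJ_rc_-\ge\Gamma(p,q)\qquad\text{for all }p,q>0.\tag{9}$$

The map $z\mapsto G(z)-G(-z)$ is a bijection of $\mathbb R$. We can therefore choose $z$ with

$$J_\ell c_+-G(z)=J_rc_--G(-z).$$

Take $p=G'(-z)$ and $q=G'(z)$. By convexity, this $z$ attains the minimum defining $\Gamma(p,q)$. Then (9) shows that the common value above is nonnegative. ∎

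### 6.2 Proof of Theorem 2

The greedy policy averages the estimates $\mu_k^{-1}(\text{sample mean of }k)$ with weights $N_k(t)/t$. In the coordinate $h$, this average equals $U_t/t$, where

$$U_t=\sum_{i\le t}(X_i-\mu_r(b))/a_{I_i}.$$

The policy selects $r$ when $U_t>0$ and $\ell$ when $U_t<0$. The steps of $U_t$ are bounded by a constant $R$. Under arm $k$ they have mean $h$ and variance $(1+o(1))/J_k$.

Let $h>0$. By Azuma's inequality, $U_t\to\infty$ almost surely, $E(U_t)_-\to0$, and $E\#\{t:U_t\le2R\}\le C/h^2$.

We first bound $N'=\#\{t:|U_t|\le R\}$. Let χ be the convex $C^1$ function that vanishes on $[2R,\infty)$, has $\chi''=1$ on $(-2R,2R)$, and is affine further left. The conditional drift of $\chi(U_t)$ is at least

$$c\,\mathbf 1\{|U_t|\le R\}-4Rh\,\mathbf 1\{U_t\le2R\}.$$

Since $E\chi(U_t)\to0$, summing the drifts gives $EN'\le C/h$.

Let $\beta>0$ solve $Ee^{-\beta\xi}=1$ for a step ξ of arm $r$. Taylor expansion gives $\beta=(2+o(1))J_rh$. Define $\varphi(y)=-y$ for $y\le0$ and $\varphi(y)=(e^{-\beta y}-1)/\beta$ for $y>0$.

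The drift of $\varphi(U_t)$ is $-h$ below $-R$ and zero above $R$. In between it is $O(h)$, because $|\varphi'|\le1$ and $\varphi'$ is β-Lipschitz. Since $E\varphi(U_t)\to-1/\beta$,

$$\operatorname{Reg}[h]=h\,EN_\ell(\infty)=1/\beta+O(h\,EN')=\frac{1+o(1)}{2J_rh}.$$

The case $h<0$ is symmetric.

For the comparison, note that $G(z)=\int_0^\infty x^2\phi(x-z)\,dx\le e^{-z^2/2}/2$ when $z\le0$. Also $G(-z)\le1+z^2$. Theorem 1 with $z=-\sqrt{2\log\rho}$ thus gives $c_+\le1/(2J_r)$ and $c_-\le(1+2\log\rho)/J_r$. ∎

### 6.3 Proof of Theorem 3

**(i)** The bound on $\operatorname{Reg}[h]$ follows from Lemma 3(b) and (c). Now let the true coordinate be $-h$, and put $M_t=\sum_{i\le t}e_{I_i}(\mu_{I_i}[-h]-X_i)$.

Call round $t+1$ *exceptional* if another crossing votes wrongly in it, if $t<\max(3,2N_o)$, or if $M_t<-\sqrt{t\log t}$. The last event has probability at most $t^{-2}$. The expected number of exceptional rounds is therefore $O(1)$.

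Suppose $r$ is selected in a nonexceptional round $t+1\le T$. Then (2) fails for some $u$. Since $u+h\ge c\,d(h,u)$,

$$ct\,d(h,u)-\sqrt{t\log t}\le F_t(u)\le C\sqrt{t\log t}.$$

Thus $t\,d(h,u)^2\le C\log t$. By (4), this also gives $\log t\le C\log(1/h)$.

Monotonicity of $d$ in $u$ implies $u^2/d(h,u)^2\le e^{L(h)}\max(1,u/h)^2$. Put $L_T=\min\{L(h),\log_+(Th^2)\}$ and $n=N_r(t)$. Using also $t\le T$, we get

$$\log W_n(u)<\log\psi(tu^2)\le L_T+C\log\log(1/h)+2\log_+(u/h).\tag{10}$$

We next bound $W_n(u)$ from below. Let $\lambda_0=h/v_r$ and $\mathcal I=[(1-1/\log(1/h))\lambda_0,\lambda_0]$. Then $\Pi(\mathcal I)\ge c/\log^3(1/h)$. Put

$$\xi_i=\mu_r(b)-X_{r,i},\qquad \zeta_i=\frac1{\Pi(\mathcal I)}\int_{\mathcal I}\log(1+\lambda\xi_i)\,\Pi(d\lambda).$$

The $\zeta_i$ are i.i.d. with $|\zeta_i|\le Ch$. Since $E\xi_i=h$ and $E\xi_i^2\to v_r$, their mean is $(1+o(1))h^2/(2v_r)$.

We have $1+\lambda(\xi_i+u)\ge(1+\lambda\xi_i)(1+\lambda u/2)$. Jensen's inequality therefore gives

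$$\log W_n(u)\ge\log\Pi(\mathcal I)+\sum_{i\le n}\zeta_i+n\lambda_0u/8.$$

If $n\ge16v_r/h^2$, the last term is at least $2\log_+(u/h)$. In that case (10) implies

$$\sum_{i\le n}\zeta_i<H:=L_T+C\log\log(1/h).$$

Each value of $n$ corresponds to at most one selection of $r$. For $\varepsilon\in(0,1)$ and $n\ge(1+\varepsilon)H/E\zeta_1$, Hoeffding's inequality bounds the probability of the last display by $e^{-c\varepsilon^2nh^2}$. Hence

$$EN_r(T)\le(1+\varepsilon)\frac H{E\zeta_1}+\frac C{\varepsilon^2h^2}.$$

Take $\varepsilon=H^{-1/3}$, which tends to zero uniformly in $T$. The claim follows from $\operatorname{Reg}[-h,T]=\delta\,EN_r(T)+O(1)$.

**(ii)** It suffices to consider those $h$ with $h\operatorname{Reg}[-h]\le2v_rL(h)$. Choose $u'\le h$ with $u'/d(h,u')\ge e^{L(h)/2}/2$. Apply Lemma 5 with $u=\varepsilon u'$ and $n=\lfloor d(h,u')^{-2}\rfloor$.

We have $h^2n\ge u'^2n\ge ce^{L(h)}$, so the first factor on the right of Lemma 5 tends to one. By (4), $\log(1/u)=O(\log(1/h))$. The assumed bound on $\operatorname{Reg}[u]$ then gives

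$$\log\frac{un}{3\operatorname{Reg}[u,n]}\ge L(h)-\log\log(1/h)-C_\varepsilon.$$

Since $L(h)\to\infty$ and ε is arbitrary, the claim follows.

**(iii)** The supremum defining $L(h)$ lies between $h/d(h,h)$ and $h/d(h,0)$. Hence $L(h)\sim2(1/\gamma-1)\log(1/h)$. Part (i) gives the upper bound. Any policy with a finite limit superior satisfies the hypothesis of (ii), which gives the lower bound. ∎

### 6.4 Proof of Theorem 4

Near each crossing, $h$ has a prior density $\tilde f$ that is continuous at zero, with $\tilde f(0)=f(b)/\kappa_b$.

For the voting policy, parameters away from the crossings contribute $O(1)$ to the risk. So does the region $|h|\le T^{-1/2}$, because there $\operatorname{Reg}[h,T]\le C(|h|T+1)$. For the lower bounds, we use disjoint neighborhoods of the crossings with $f(b)>0$.

**(i)** Integrate Theorem 1(i) over $T^{-1/2}\le|h|\le h_0$. This gives $(\mathcal B+o(1))\log T$ for the voting policy. For any policy, (7) and (8) with $g=(1-C\omega)\tilde f$ give the matching lower bound.

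Under the additional smoothness, $\omega(y)=O(y)$, because the variance of a tilted law is a smooth function of its mean. Also $\tilde f(h)=\tilde f(0)+O(|h|)$. The error in the upper bound is then at most $C\int_0^{h_0}h^{-9/10}dh$. The error in (8) is at most $C\int_{s_0}^\infty s^{-41/40}ds$. Both are finite.

**(ii)** Regular crossings and the right sides of flat crossings contribute $O(\log T)$ under the voting policy. At a flat crossing with exponent γ, substitute $h=T^{-x}$, so that $|dh|/h=\log T\,dx$. Put

$$\alpha(x)=\min(1,2x/\gamma)-2x,\qquad\text{so that}\qquad\int_0^{1/2}\alpha(x)\,dx=\frac{1-\gamma}4.$$

By Theorem 3(i), the left side of the crossing contributes at most

$$\Big(2v_r\tilde f(0)\int_0^{1/2}\alpha(x)\,dx+o(1)\Big)\log^2T,$$

which is the claimed term.

For the lower bound, it suffices to consider policies with risk at most $C\log^2T$. Fix a small ε and let $x\in[\varepsilon,1/2-\varepsilon]$. By averaging, some $u\in[\varepsilon h/2,\varepsilon h]$ has $\operatorname{Reg}[u,T]\le C_\varepsilon h^{-1}\log^2T$.

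Take $n=\min\{T,\lfloor d(h,h)^{-2}\rfloor\}$. Then $h^2n=T^{\alpha(x)+o(1)}$, with $\alpha(x)$ bounded away from zero. Either $h\operatorname{Reg}[-h,T]\ge2v_r\log T$, or the first factor on the right of Lemma 5 is $1-o(1)$. In both cases, uniformly in $x$,

$$h\operatorname{Reg}[-h,T]\ge\frac{2v_r(\alpha(x)-o(1))}{(1+\varepsilon)^3}\log T.$$

Integrate against $\tilde f$ and let $\varepsilon\to0$. ∎

## 7 Appendix

**Proof of Lemma 1.** Assumption 2(i) is unchanged by increasing homeomorphisms of the parameter. In the parameter $\sum_k|\mu_k(\theta)-\mu_k(0)|$, every $\mu_k$ is 1-Lipschitz. Let $Z$ be the null set consisting of the endpoints and the points where some $\mu_k$ is not differentiable.

For $g=\mu_j-\mu_k$ and a measurable set $A$, the area formula states that

$$\int_A|g'|=\int\#\big(A\cap g^{-1}(y)\big)\,dy.$$

Taking $A$ to be the whole interval shows that almost every level set is finite. Taking $A=Z\cup\{g'=0\}$ shows that almost every level set avoids this set.

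Hence, for almost every $c$, each pair of shifted arms ties only finitely often. These ties occur at interior points where all derivatives exist and $g'\ne0$. Given $c_j$ and $c_k$, only finitely many values of a third shift create a triple tie, so Fubini's theorem excludes triple ties. At each crossing, the two optimal arms therefore exchange order, and every $a_k$ is a finite ratio of derivatives. ∎

**Proof of Lemma 2.** We have $E(X_{k,i}-\mu_k(b))^2=v_k(\theta)+(\mu_k(\theta)-\mu_k(b))^2$. By Assumption 2(ii) and strict monotonicity, this is at least some $v_0\in(0,1]$ for all θ. Hoeffding's inequality gives $P(\hat v_{k,n}<v_0/2)\le e^{-nv_0^2/2}$. Since $\hat v_{k,n}\ge1/(n+1)$,

$$E\Lambda^8\le(2/v_0)^8+2\sum_n(n+1)^8e^{-nv_0^2/2}\le C.$$

Hoeffding's inequality also gives $\|\hat v_{k,n}-v_k\|_8\le C(\omega+(n+1)^{-1/2})$. Now apply Hölder's inequality to $|1/\hat v_{k,n}-1/v_k|\le\Lambda|\hat v_{k,n}-v_k|/v_k$. ∎

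**Proof of Lemma 3.** (a) The weight $w_i$ has sign $e_{I_i}$, and $c\le|w_i|\le C\Lambda$. Thus $Y_t$ is a martingale $M_t$ plus a drift that has the sign of $\theta-b$ and modulus at least $cA_t$. A wrong vote forces $|M_t|+|z|\sqrt{S_t}\ge cA_t$. By Burkholder's inequality and Lemma 2, the left side has fourth moment at most $Ct^2$. Markov's inequality gives the claim.

(b) Under $P_h$, the process $W_{N_r(t)}(h)$ is a nonnegative martingale with mean one. The process $F_t(h)$ is a martingale whose increments have conditional range at most one. A wrong vote requires (2) to hold at $u=h$. By the Markov and Azuma–Hoeffding inequalities, this has probability at most $\min\{1,2/\psi(th^2)\}$. The sum over $t$ is at most $C/h^2$.

(c) Let $x=\min_k|\mu_k(\theta)-\mu_k(b)|$, which is bounded below on $|\theta-b|\ge\varepsilon$. At a regular crossing $A_t\ge xt$, so (a) applies. Right of a flat crossing, (b) applies.

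Left of a flat crossing, $F_t(u)\ge xt+M_t$ for all $u$, where $M_t=\sum_{i\le t}e_{I_i}(\mu_{I_i}(\theta)-X_i)$. We have $M_t\ge-\sqrt{t\log t}$ except with probability $t^{-2}$. On that event, (2) holds for all $t$ beyond a constant depending only on the lower bound for $x$. ∎

For the last two proofs, consider a nondegenerate law on $[0,1]$ with variance $v$. The exponential tilt that moves its mean by $y$ has natural parameter $y/v+O(y^2)$. The log-likelihood ratio of one observation is $O(|y|)$. It has variance $y^2/v+O(|y|^3)$ under either law. Its mean is $-y^2/(2v)+O(|y|^3)$ under the original law and $y^2/(2v)+O(|y|^3)$ under the tilt. These facts follow from Taylor expansion of the cumulant generating function, and they hold locally uniformly within the family.

**Proof of Lemma 4.** Attach an independent $N(h,1)$ observation to each selection of an arm outside $\{\ell,r\}$. The policy ignores these observations.

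One selection of arm $k$ now contributes to $\log(dP_h/dP_0)$ an increment with conditional variance $h^2J_k(1+O(\omega))$ and fourth central moment $O(h^4)$. Its conditional mean is $\mp\frac12h^2J_k(1+O(\omega))$ under $P_0$ and $P_h$, respectively.

Let $w=\omega(s^{-1/4})\ge s^{-1/4}$ and $\bar x=w^{-1/10}$. Suppose that $0<x=|h|\sqrt s\le\bar x$, which implies $|h|\le s^{-1/4}$. Let $\mathcal L$ be the log-likelihood ratio at time $\tau(s)-1$. The rates of the selections up to that time sum to $s+O(1)$.

By (5), $\mathcal L/x$ is within Kolmogorov distance $\eta=Cw^{2/5}$ of $N(-x/2,1)$ under $P_0$, and of $N(x/2,1)$ under $P_h$. The drift error $O(xw)$ is absorbed in η. These bounds are uniform over policies.

Compare any event $A$ determined by time $\tau(s)-1$ with $\{\mathcal L/x\le z-x/2\}$. The Neyman–Pearson lemma gives

$$P_0(A)\ge\Phi(z)+\eta\quad\Longrightarrow\quad P_h(A)\ge\Phi(z-x)-\eta.\tag{11}$$

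For $z$ in a bounded set,

$$\int_0^{\bar x}x\big(\Phi(z-x)-\eta\big)\,dx\ge\tfrac12G(z)-C/\bar x-\bar x^2\eta\ge\tfrac12G(z)-Cw^{1/10}.\tag{12}$$

Fix $\bar z>0$ with $\min(p,q)G(\bar z)\ge\Gamma(p,q)$. Let $A=\{I_{\tau(s)}\ne r\}$, and write $P_0(A)=\Phi(z_0)$ with $z_0\in[-\infty,\infty]$. For large $s$ there are three cases.

- If $z_0>\bar z+1$, apply (11) to $A$ with $z=\bar z$ and $h>0$.
- If $z_0<-\bar z-1$, apply it to $A^c$ with $z=\bar z$ and $h<0$.
- Otherwise, apply it to $A$ with $z=z_0-C\eta$ and $h>0$, and to $A^c$ with $z=-z_0-C\eta$ and $h<0$.

In every case, (12) bounds the weighted integral in $x$ from below by $\frac12\Gamma(p,q)-Cw^{1/10}$. The substitution $h\,dh=x\,dx/s$ completes the proof. ∎

**Proof of Lemma 5.** Let $A=\{N_\ell(n)\ge n/2\}$. For small $h$, Markov's inequality gives

$$P_{-h}(A^c)\le\frac{3\operatorname{Reg}[-h,n]}{hn},\qquad P_u(A)\le\frac{3\operatorname{Reg}[u,n]}{un}.$$

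The chain rule and data processing for relative entropy [17] give

$$\sum_kE_{-h}[N_k(n)]\,\mathrm{KL}(\nu_k[-h],\nu_k[u])\ge P_{-h}(A)\log\frac1{P_u(A)}-\log2.$$

We bound the left side arm by arm.

- Arm $\ell$ contributes at most $Cn\,d(h,u)^2\le C$.
- Arm $r$ has divergence $(1+o(1))(h+u)^2/(2v_r)$ and gap $(1+o(1))h$.
- Every other arm has divergence $O(h^2)$ and a gap bounded away from zero.

Thus, for small $h$ and each $k\ne\ell$, the divergence is at most $(1+\varepsilon)^3h/(2v_r)$ times the gap of $k$. Summing over these arms proves the lemma. ∎
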